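# A Sharp Threshold for Circuit Reuse in Ancilla-Free Thrifty Shadow Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thrifty shadow estimation runs each random circuit $R$ times. Chen and Zhu showed that, with $k$ $T$ gates per circuit, the sample overhead stays bounded for $R$ up to order $(4/3)^k$. We show that the best possible base is $\sqrt2$, for ancilla-free circuits on sufficiently many qubits and worst-case observables of bounded Hilbert–Schmidt norm. Their one-layer circuit reaches $R=2^{k/2}$ once part of each snapshot is discarded. For $R\ge2^{(1/2+\delta)k}$ with fixed $\delta>0$, the overhead diverges as $k\to\infty$, even with arbitrary rotation angles, adaptively chosen circuits, and nonlinear estimators. The divergence we prove is slow near the threshold, and is exponential for $T$ gates when $R\ge1.46^k$. The main tool is a strong converse for the Shannon stabilizer entropy under unitary circuits. It also shows that $m$ Toffoli gates with one common control cost $(4+o(1))m$ $T$ gates in measurement-free circuits whose ancillas are restored.

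---

*Introduction.*—Classical shadows predict many expectation values from one set of randomized measurements [1]. Loading a new circuit often costs far more than repeating an old one, so thrifty shadow estimation runs each circuit $R$ times [2,3]. With the standard estimator and Clifford circuits, the repetitions can be useless, and $T$ gates help [2]. Chen and Zhu [4] found that each $T$ gate multiplies the excess variance by $3/4$, both in interleaved circuits and in a single layer. Thus $k$ gates permit $R\approx(4/3)^k$ repetitions at a constant factor in sample cost. Since several architectures give the same constant, it is natural to ask whether it is a property of the $T$ gate itself.

Later work saves circuits when a good prior state is known [5], and determines the smallest ensembles with optimal single-shot variance [6]. The number of $T$ gates needed for informational completeness has been bounded [7], and reconstruction maps have been optimized for single shots [8,9]. These results do not determine how much reuse $k$ gates can support.

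In this work we show that the threshold is $R=2^{k/2+o(k)}$ for ancilla-free circuits on large systems, in the worst case over observables. It is attained by the circuit of Ref. [4] with a different reconstruction. Our main result is the converse, which covers all architectures and all estimators.

The constant $\log(4/3)$ is the stabilizer 2-Rényi entropy of the $T$ state [10], whereas $1/2$ is its Shannon stabilizer entropy. Gate counts are usually bounded through entropies of order greater than one [11–13]. Those of order below two are not magic monotones [14], and we need to control a tail as well as a mean. We therefore prove a strong converse directly for unitary circuits.

*Setup.*—Let $d=2^n$, and let $\mathcal P_n=\{I,X,Y,Z\}^{\otimes n}$, identified with the symplectic space $\mathbb F_2^{2n}$. Logarithms have base 2, $x_+=\max\{x,0\}$, and observables are Hermitian and traceless.

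A *$k$-rotation circuit* is a unitary on the $n$ system qubits made of any number of Clifford gates and at most $k$ rotations $e^{-i\theta Q/2}$, with $Q\in\mathcal P_n$ and arbitrary angles. Clifford+$T$ circuits with $k$ $T$ gates are a special case. Each run applies the circuit to a fresh copy of $\rho$ and measures in the computational basis.

A *protocol* chooses $N$ circuits and runs each one $R$ times. The choices may be random and may depend on earlier outcomes. The observable $O$ is revealed afterwards, and the estimate of $\operatorname{tr}(O\rho)$ is any function of $O$ and the record. The *overhead* is $NR$ times the largest mean squared error over all $\rho$ and all $O$ with $\|O\|_2\le1$.

A protocol is *linear* if its circuits are drawn independently from one ensemble and it averages unbiased single-shot estimates. This is the setting of Refs. [2–4], with an arbitrary reconstruction. The mean squared error is then $V_R/N$, where

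$$V_R(O,\rho)=\frac1R V(O,\rho)+\frac{R-1}{R}V_*(O,\rho).\tag{1}$$

Here $V$ is the single-shot variance, and $V_*$ is the variance of the conditional mean given the circuit. For standard Clifford shadows [1], $V$ equals

$$V_{\rm Cl}(O,\rho)=\frac{d+1}{d+2}\left[\|O\|_2^2+2\operatorname{tr}(\rho O^2)\right]-[\operatorname{tr}(O\rho)]^2,\tag{2}$$

so the overhead without reuse is at most 3.

*Reuse up to the threshold.*—Consider the ensemble $\tilde{\mathbb U}_k$ of Ref. [4]: a uniformly random Clifford unitary, followed by $HT$ on each of the last $k$ qubits. For $z\in\{0,1\}^n$, let $|z|$ be the Hamming weight on those $k$ qubits. The layer splits the parity $Z^z$ into $2^{|z|}$ Pauli operators. The excess variance is governed by the average of $2^{-|z|}$, which is $(3/4)^k$.

That average is dominated by rare strings of low weight. As in typical-set coding, we discard them. Given $1\le w\le k$, define

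$$\mathcal Z=\{z:|z|\ge w\},\qquad f=\frac{|\mathcal Z|}{d},\qquad \kappa=\frac{1-d^{-2}}{f},$$

and assign to the circuit $U$ and outcome $b$ the snapshot

$$\hat\rho=\frac{\mathbb 1}{d}+\kappa\sum_{z\in\mathcal Z}(-1)^{z\cdot b}\,U^\dagger Z^zU.\tag{3}$$

**Theorem 1.** *Suppose $U\sim\tilde{\mathbb U}_k$ and $1\le w\le k\le n$. Then the snapshot (3) is unbiased, and for all $O$ and $\rho$,*

$$V(O,\rho)\le\frac{\|O\|_2^2}{f}+2\operatorname{tr}(\rho O^2)-[\operatorname{tr}(O\rho)]^2,\qquad V_*(O,\rho)\le\frac{2^{1-w}+\mathcal O(1/d)}{f}\,\|O\|_2^2 .$$

The choice $w=\lceil k/2\rceil$ gives $f\ge1/2$. The choice $w=\lceil(1-\delta)k/2\rceil$ gives $f\to1$. Since $d\ge2^k$, Eqs. (1) and (2) yield the following result.

**Corollary 1.** *Suppose $1\le k\le n$ and $R\le2^{k/2}$. Then a linear protocol based on $\tilde{\mathbb U}_k$ has overhead $\mathcal O(1)$. If $R\le2^{(1/2-\delta)k}$ for a fixed $0<\delta<1/2$, one can achieve $RV_R\le V_{\rm Cl}+o(1)\|O\|_2^2$ as $k\to\infty$.*

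A given reuse number therefore requires about $2\log R$ gates, compared with $2.41\log R$ for the standard reconstruction.

*Reuse beyond the threshold.*—For $k\ge1$, define

$$\eta_k=\min_{t\in\{2,3,\dots\}}\left[\frac9t+\frac{(t+4)\,t^{9t^{62}}}{k}\right],\qquad \zeta=\frac{1+\sqrt2}{2}.$$

Taking $t=\lfloor(\log k)^{1/63}\rfloor$ shows that $\eta_k=\mathcal O((\log k)^{-1/63})$, which tends to zero.

**Theorem 2.** *Suppose $\delta>0$, $R\ge2^{(1/2+\delta)k}$, and $\Lambda=(2^{-\delta k}+\eta_k/\delta)^{-1}$. Then the following hold for protocols based on $k$-rotation circuits.*

*(a) If $d\ge16NR$, every protocol has overhead at least $\Lambda/1024$.*

*(b) If $d\ge16R$, every linear protocol has $RV_R(O,\rho)\ge\Lambda/3$ for some stabilizer states $\rho$ and $|\phi\rangle$, where $O=|\phi\rangle\langle\phi|-\mathbb 1/d$.*

*For Clifford+$T$ circuits with at most $k$ $T$ gates, both statements also hold with $\Lambda=\sqrt{R/2}\;\zeta^{-k}$.*

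Corollary 1 and Theorem 2 identify $\sqrt2$ as the optimal base. Neither interleaving nor other rotation angles can improve it. By part (b), the same threshold governs fidelity estimation with linear protocols.

The first value of $\Lambda$ grows so slowly that it is only of asymptotic interest. The second has explicit small constants, and grows exponentially for every base above $\zeta^2\approx1.457$.

*Connection with the Pauli spectrum.*—For a unitary $U$ and a pure state $|\phi\rangle$, define

$$\lambda_U(P)=\frac1d\sum_b\langle b|UPU^\dagger|b\rangle^2,\qquad \lambda_\phi(P)=\langle\phi|P|\phi\rangle^2 .$$

The numbers $\lambda_U(P)$ are the eigenvalues of the Pauli-twirled measurement channel [15]. Both $\lambda_U/d$ and $\lambda_\phi/d$ are probability distributions on $\mathcal P_n$.

The *level* $L_U$ is the random variable $-\log\lambda_U(P)$ with $P\sim\lambda_U/d$. Define $L_\phi$ likewise. Its mean is the Shannon stabilizer entropy of $|\phi\rangle$.

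Roughly, $R$ runs of $U$ resolve the Pauli operators with $\lambda_U(P)\ge1/R$ and give partial information on the others. This suggests the quantity

$$G_U(R)=\frac1d\sum_P\min\{1,R\lambda_U(P)\}=\mathbb E\min\{2^{L_U},R\}\in[1,R].\tag{4}$$

**Proposition 1.** *Suppose $G\le R$, and $G_U(R)\le G$ for every circuit that a protocol may use. Then statements (a) and (b) of Theorem 2 hold for that protocol with $\Lambda=R/G$.*

*Strong converse for the stabilizer entropy.*—For a single layer of $T$ gates, $L_U$ is binomial with mean $k/2$. We show that no circuit can move a fixed fraction of its weight substantially above this level.

**Theorem 3.** *Suppose $U$ is a $k$-rotation circuit on any number of qubits, $|\phi\rangle=U|0^n\rangle$, and $L$ is either $L_U$ or $L_\phi$. Then*

$$\mathbb E L\le \frac k2,\qquad \mathbb E\left(L-\frac k2\right)_+\le k\eta_k .$$

The first inequality is elementary and resembles bounds on the growth of Fourier entropy [16]. It leaves open that half of the weight stays at level 0 while the other half reaches level $k$. In that case Proposition 1 would give no obstruction below $R=2^k$. Levels do split in this manner in the example after Corollary 2, so concentration about the mean is unavailable.

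The proof regards an operator as a bipartite vector, with a left side and a right side. A part of the Pauli distribution can gain more than half a bit from a rotation only if its two sides are anticorrelated along the rotation axis. We remove these correlations by weak measurements of time-averaged axes. We choose the time scale so that the measurements barely change the entropy gain.

The energy-increment step adapts the method of conditioning away correlations [17,18], and its signs come from Gaussian rounding [19].

For $T$ gates, a separate argument controls an exponential moment of the level.

**Theorem 4.** *Suppose $U$ is a Clifford+$T$ circuit with at most $k$ $T$ gates and $|\phi\rangle=U|0^n\rangle$. Then*

$$\frac1d\sum_P\sqrt{\lambda_\phi(P)}\le\zeta^k,\qquad \frac1d\sum_P\sqrt{\lambda_U(P)}\le\sqrt2\,\zeta^k .$$

The first quantity is the stabilizer norm [20], and $k$ copies of the $T$ state saturate the bound. The proof is a stabilizer decomposition in the spirit of Ref. [21], with a different set of elementary operators.

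*Application to gate synthesis.*—Theorem 3 also gives a tight gate count.

**Corollary 2.** *Suppose a $k$-rotation circuit exactly implements $m$ Toffoli gates that share one control and are otherwise disjoint. It may use ancillas that start and end in $|0\rangle$. Then $k\ge(4-o(1))m$.*

Campbell and Howard achieve $4m+3$ $T$ gates [22], so the constant is optimal. Bounds from the stabilizer nullity [23] and its Rényi refinements [13] also allow measurements, but give at most $2m+1$ here. The state used in our proof has level at most 2 with probability $1/2$, and at least $2m$ otherwise. Its mean level alone would lose a factor of two.

*Summary.*—For ancilla-free circuits on large systems, each $T$ gate asymptotically multiplies the affordable reuse number by $\sqrt2$, in the worst case over observables of bounded Hilbert–Schmidt norm. The one-layer circuit of Chen and Zhu attains this exponent after a change of reconstruction. This gives the Shannon stabilizer entropy of the $T$ state an operational meaning. We have not determined whether the overhead grows exponentially for bases between $\sqrt2$ and $\zeta^2$, or whether measured ancillas can move the threshold.

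---

## Appendix A: Proof of Theorem 1

We use three known facts.

1. The Clifford group is a unitary 3-design [24].
2. Let $\mathsf R_\sigma$ permute four tensor factors, and let $\mathsf T=d^{-1}\sum_PP^{\otimes4}$. The commutant of $\{C^{\otimes4}:C\text{ Clifford}\}$ is spanned by the 30 operators $\mathsf R_\sigma$ ($\sigma\in S_4$) and $\mathsf R_\sigma\mathsf T$ ($\sigma\in S_3$). Their Gram matrix has diagonal entries $d^4$, and its other entries have modulus at most $d^3$ [4,25].
3. Each of these operators $\mathsf R$ satisfies $|\operatorname{tr}[\mathsf R(O\otimes\rho)^{\otimes2}]|\le\|O\|_2^2$ for traceless $O$ (Lemma 9 of Ref. [2]).

*Proof of Theorem 1.* Write $U^\dagger Z^zU=C^\dagger A_zC$, where $C$ is the random Clifford unitary. Here $A_z=\bigotimes_i a_i^{z_i}$, with $a_i=(X-Y)/\sqrt2$ on the last $k$ qubits and $a_i=Z$ elsewhere. For $z\ne0$,

$$\mathbb E\,(C^\dagger A_zC)^{\otimes2}=\frac{d\,\mathrm{SWAP}-\mathbb 1}{d^2-1}.$$

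This gives $\mathbb E\operatorname{tr}(O\hat\rho)=\operatorname{tr}(O\rho)$.

The single-shot second moment is

$$\kappa^2\sum_{z,z'\in\mathcal Z}\mathbb E\left[\operatorname{tr}(\rho\, C^\dagger A_{z+z'}C)\operatorname{tr}(O\,C^\dagger A_zC)\operatorname{tr}(O\,C^\dagger A_{z'}C)\right].$$

The terms with $z=z'$ contribute $\kappa\|O\|_2^2\le\|O\|_2^2/f$. All pairs $(A_z,A_{z'})$ with distinct nonzero labels are unitarily equivalent. By fact 1, the remaining expectations have a common value, so their total is $(1-1/|\mathcal Z|)\beta$ with $\beta$ independent of $\mathcal Z$.

Taking $\mathcal Z$ to be all nonzero strings recovers the standard estimator. By Eq. (2), that total is then at most $2\operatorname{tr}(\rho O^2)$. The same bound follows for every smaller $\mathcal Z$, which proves the bound on $V$.

Next, let $\Theta=\kappa\sum_{z\in\mathcal Z}A_z\otimes A_z$. Then

$$V_*+[\operatorname{tr}(O\rho)]^2=\operatorname{tr}\left\{\mathbb E\left[C^{\dagger\otimes4}\Theta^{\otimes2}C^{\otimes4}\right](O\otimes\rho)^{\otimes2}\right\}.$$

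Since $V_*\le V\le3\|O\|_2^2/f$, we may assume $d\ge64$. Twirling is the orthogonal projection onto the commutant. Put $x_{\mathsf R}=d^{-4}\operatorname{tr}(\mathsf R^\dagger\Theta^{\otimes2})$. By fact 2, the coefficient of $\mathsf R$ in the twirled operator is $x_{\mathsf R}+\mathcal O(d^{-1}\max_{\mathsf R'}|x_{\mathsf R'}|)$.

Permutations with a fixed point have $x=0$, and $(12)(34)$ has $x=(1-d^{-2})^2$. The other double transpositions have $x=\kappa^2|\mathcal Z|/d^2\le1/(fd)$. The 4-cycles have $x=\kappa^2|\mathcal Z|^2/d^3\le1/d$.

For $\mathsf R=\mathsf R_\sigma\mathsf T$, the trace against $A_z^{\otimes2}\otimes A_{z'}^{\otimes2}$ factorizes over qubits. The factors, indexed by $(z_i,z_i')$, are as follows.

| $\sigma$ | $(0,0)$ | $(0,1)$ or $(1,0)$ | $(1,1)$, no $T$ gate | $(1,1)$, $T$ gate |
|---|---|---|---|---|
| identity | 8 | 0 | 8 | 4 |
| $(12)$ | 4 | 4 | 4 | 0 |
| $(13),(23)$ | 4 | 0 | 4 | 0 |
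| 3-cycles | 2 | 2 | 2 | $-2$ |

The first row gives $x=\kappa^2d^{-1}\sum_{z\in\mathcal Z}2^{-|z|}\le2^{-w}/f$. The second obeys the same bound, because only $d\,2^{-|z|}$ strings $z'$ are disjoint from $z$ on the last $k$ qubits. The third row gives 0, and the fourth gives $|x|\le1/d$.

In particular, all $|x_{\mathsf R}|$ are at most $1/f$. Up to the stated error, the term $(12)(34)$ cancels $[\operatorname{tr}(O\rho)]^2$. Fact 3 now gives the bound on $V_*$. ∎

## Appendix B: Proofs of Proposition 1 and Theorem 2

Given $U$, call a nonidentity Pauli operator *heavy* if $\lambda_U(P)\ge1/R$, and *light* otherwise. Then

$$\#\{P\text{ heavy}\}+R\sum_{P\text{ light}}\lambda_U(P)\le dG.\tag{B1}$$

*Proof of Proposition 1(a).* Choose a power of two $r$ with $4NG\le r<8NG$, so that $r\le d/2$. Let $\mathcal S$ be a uniformly random isotropic subspace of size $d/r$. Each nonidentity $P$ lies in $\mathcal S$ with probability at most $1/(dr)$.

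Let $\Pi=(r/d)\sum_{P\in\mathcal S}s_PP$ project onto a uniformly random joint eigenspace of $\mathcal S$. Given $\mathcal S$, the signs satisfy $\mathbb E\,s_Ps_{P'}=\delta_{PP'}$. Set

$$\rho_0=\frac{\mathbb 1}d,\qquad\rho_1=\frac12\left(\frac{\mathbb 1}d+\frac\Pi r\right),\qquad O=\frac{\Pi-r\mathbb 1/d}{\sqrt r}.$$

Then $\|O\|_2\le1$, and the two expectation values differ by $\Delta\ge1/(4\sqrt r)$.

Let $\mathbb P_0$ and $\mathbb P_1$ be the distributions of the record, including the protocol's randomness. Call a circuit *bad* if $\mathcal S$ contains one of its heavy operators. Under $\mathbb P_0$ the record is independent of $\Pi$. By Eq. (B1), the probability of using a bad circuit, averaged over $\Pi$, is at most $NG/r\le1/4$.

The outcome probabilities for $\rho_1$ satisfy $p_b\ge1/(2d)$. Hence the relative entropy in nats obeys

$$\mathrm{KL}(\text{uniform}\,\|\,p)\le\sum_b\frac{(p_b-1/d)^2}{p_b}\le2d\sum_b(p_b-1/d)^2 .$$

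The sign average of the right-hand side is $\frac12\sum_{P\in\mathcal S\setminus\{\mathbb 1\}}\lambda_U(P)$.

Define $\mathbb P_1'$ like $\mathbb P_1$, except that bad circuits return uniform outcomes. The chain rule and Eq. (B1) give

$$\mathbb E_\Pi\,\mathrm{KL}(\mathbb P_0\|\mathbb P_1')\le\frac{NG}{2r}\le\frac18 .$$

By Pinsker's inequality, the mean total variation distance between $\mathbb P_0$ and $\mathbb P_1'$ is at most $1/4$. Since $\mathbb P_1$ and $\mathbb P_1'$ agree on records without bad circuits,

$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\mathbb P_0(\text{some circuit is bad})+\mathrm{TV}(\mathbb P_0,\mathbb P_1').$$

Thus $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$ for some $\Pi$. For this $\Pi$, the two mean squared errors sum to at least $(1-\mathrm{TV})\Delta^2/2\ge1/(64r)$. One of them is therefore at least $1/(1024NG)$. ∎

*Proof of Proposition 1(b).* Draw a uniformly random stabilizer state $|\phi\rangle$, so that $O=d^{-1}\sum_{P\in\mathcal S\setminus\{\mathbb 1\}}s_PP$ with $|\mathcal S|=d$. Draw $\rho$ uniformly from the eigenbasis of $\mathcal S$. Let $F(U,b)$ be the single-shot estimate for $O$, and put

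$$F_P=\frac1d\sum_bF(U,b)\langle b|UPU^\dagger|b\rangle .$$

The averaged second moments of a single shot and of its conditional mean are

$$m_1=\mathbb E\,\frac1d\sum_bF(U,b)^2,\qquad m_*=\mathbb E\sum_{P\in\mathcal S}F_P^2\le m_1 .$$

Let $M=m_1/R+(1-1/R)m_*$, so that $M\ge\max\{m_*,m_1/R\}$. The average of $V_R$ is $M-(d-1)/d^2$.

Unbiasedness gives $\mathbb E\sum_{P\in\mathcal S\setminus\{\mathbb 1\}}s_PF_P=1-1/d$. Let $h$ be the expected number of heavy operators in $\mathcal S$. Let $\mu$ be the expected sum of $\lambda_U$ over the light ones. Equation (B1) gives $h+R\mu\le G$.

By Cauchy–Schwarz, the heavy terms contribute at most $\sqrt{hm_*}$. For the light terms, put $B=\sum_{P\in\mathcal S,\ \rm light}s_PP$. Averaging over signs gives $\mathbb E\,d^{-1}\sum_b\langle b|UBU^\dagger|b\rangle^2=\mu$, so these terms contribute at most $\sqrt{\mu m_1}$. Therefore

$$1-\frac1d\le\left(\sqrt h+\sqrt{R\mu}\right)\sqrt M\le\sqrt{2GM}.$$

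Since $d\ge16G$, the average of $V_R$ is at least $(1-1/d)^2/(2G)-1/d\ge1/(3G)$. ∎

*Proof of Theorem 2.* If $R\ge2^{(1/2+\delta)k}$, convexity of the exponential gives

$$\min\{2^L/R,1\}\le2^{-\delta k}+\frac{(L-k/2)_+}{\delta k}.$$

Equation (4) and Theorem 3 then imply $G_U(R)/R\le2^{-\delta k}+\eta_k/\delta$. For Clifford+$T$ circuits, Theorem 4 and the inequality $\min\{1,x\}\le\sqrt x$ give $G_U(R)\le\sqrt{2R}\,\zeta^k$. Apply Proposition 1 with $G=\sup_UG_U(R)$. ∎

## Appendix C: Proof of Theorem 3

### 1. Families of operators and weighted entropy

We use the inner product $\langle A,B\rangle=\operatorname{tr}(A^\dagger B)$. A *family* is a finite tuple $A=(A_x)$ of operators of rank at most one with $\sum_x\|A_x\|_2^2=1$. Its Pauli distribution is

$$p_A(P)=\frac1d\sum_x|\operatorname{tr}(PA_x)|^2 .$$

For families with the same index set, put $\|A-A'\|^2=\sum_x\|A_x-A_x'\|_2^2$. Then $\mathrm{TV}(p_A,p_{A'})\le\|A-A'\|$.

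Given a weight $\omega:\mathcal P_n\to[0,1]$, define

$$H_\omega(A)=-\sum_P\omega(P)\,p_A(P)\log p_A(P).$$

For a subspace $\mathcal V\subseteq\mathbb F_2^{2n}$, let $\mathcal A(\mathcal V)$ be the algebra spanned by its Pauli operators. Left and right multiplication by this algebra preserve the span of each coset of $\mathcal V$. Hence two operations preserve the probability of every coset:

- conjugation by a unitary in $\mathcal A(\mathcal V)$;
- replacement of each $A_x$ by the pair $A_xK_{x,\pm}$, where $K_{x,\pm}\in\mathcal A(\mathcal V)$ are positive and $K_{x,+}^2+K_{x,-}^2=\mathbb 1$.

Suppose $\omega$ is constant on cosets of $\mathcal V$, and $A,A'$ have the same coset probabilities. Then

$$|H_\omega(A)-H_\omega(A')|\le\dim\mathcal V.\tag{C1}$$

If they also have the same index set, then

$$|H_\omega(A)-H_\omega(A')|\le\|A-A'\|\dim\mathcal V+1.\tag{C2}$$

Indeed, only the conditional entropies within cosets differ. These lie in $[0,\dim\mathcal V]$, and by Fano's inequality they differ by at most $\mathrm{TV}\cdot\dim\mathcal V+1$.

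Now fix a *window* of rotations $U_j=e^{-i\theta_jQ_j/2}$, $j=1,\dots,\ell$. Put

$$W_j=U_j\cdots U_1,\qquad\tilde Q_j=W_{j-1}^\dagger Q_jW_{j-1}.$$

For an interval $I=\{a+1,\dots,b\}$, let $\mathcal V_I$ be the span of the $Q_j$ with $j\in I$. Then

$$W_a\tilde Q_jW_a^\dagger,\ \ W_b\tilde Q_jW_b^\dagger\in\mathcal A(\mathcal V_I)\qquad(j\in I).\tag{C3}$$

Fix a weight $\omega$ that is constant on cosets of $\mathcal V_{\{1,\dots,\ell\}}$. Let $\mathcal W$ be the linear map $P\mapsto\omega(P)P$. Both $\mathcal W$ and $\mathcal W^{1/2}$ commute with left and right multiplication by $\mathcal A(\mathcal V_{\{1,\dots,\ell\}})$.

For a family $A$, define

$$B_x=\mathcal W^{1/2}A_x,\qquad m_x=\|B_x\|_2^2,\qquad m=\sum_xm_x=\sum_P\omega(P)p_A(P),$$

$$q_{x,i}=\frac{\langle B_x,\tilde Q_iB_x\rangle}{m_x},\qquad M^x_{ij}=\langle B_x,(\tilde Q_i-q_{x,i})B_x\tilde Q_j\rangle .$$

We set $q_{x,i}=0$ if $m_x=0$. The numbers $M^x_{ij}$ are real, because left and right multiplication by Hermitian operators are commuting self-adjoint maps.

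The *gain*, *energy*, and *anticorrelation* on $I$ are

$$g_I(A)=\frac{H_\omega(W_bAW_b^\dagger)-H_\omega(W_aAW_a^\dagger)}{|I|},$$

$$e_I(A)=\sum_xm_x\operatorname*{avg}_{i\in I}q_{x,i}^2\in[0,1],\qquad c_I(A)=-\sum_x\operatorname*{avg}_{j\in I}M^x_{jj}.$$

If $I$ is cut into intervals of equal length, each of these quantities is the average of its values on the pieces.

### 2. Four auxiliary lemmas

The first lemma shows that any excess gain requires anticorrelation.

**Lemma 1.** *Suppose $A$ is a family and $I$ is an interval. Then $g_I(A)\le[m+c_I(A)]/2$.*

*Proof.* It suffices to treat $I=\{j\}$. After conjugating the family by $W_{j-1}$, we may take $\tilde Q_j=Q_j=Q$.

The rotation fixes the Pauli operators that commute with $Q$. The others form planes with orthonormal bases $P/\sqrt d$ and $QP/\sqrt d$. The rotation preserves each plane, and $\omega$ is constant on it. The map $J(B)=(QB-BQ)/2$ swaps the two basis vectors.

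Let $(u_x,v_x)$ be the coordinates of $B_x$ in one plane. Put

$$\mu_x=|u_x|^2+|v_x|^2,\qquad\mu=\sum_x\mu_x,\qquad r=\frac1\mu\sum_x\left(|u_x|^2-|v_x|^2\right),$$

omitting terms of zero mass. The binary entropy satisfies $h_2((1+r)/2)\ge1-r^2$. So the gain in this plane is at most

$$\mu r^2\le\sum_x\frac{(|u_x|^2-|v_x|^2)^2}{\mu_x}\le\sum_x\left[\mu_x-\frac{(2\operatorname{Re}\bar u_xv_x)^2}{\mu_x}\right].$$

The last bracket equals $\min_{s\in\mathbb R}\|(J-s)(u_x,v_x)\|^2$. Choose $s=q_{x,j}/2$ in every plane and sum. This gives

$$g_{\{j\}}(A)\le\frac14\sum_x\|(Q-q_{x,j})B_x-B_xQ\|_2^2=\frac14\sum_x\left[m_x(2-q_{x,j}^2)-2M^x_{jj}\right],$$

which implies the lemma. ∎

The second lemma converts anticorrelation into energy. *Splitting* a family means replacing each $A_x$ by finitely many copies $\sqrt{p_y}A_x$, with $\sum_yp_y=1$. This changes none of $m$, $g_I$, $e_I$, and $c_I$.

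Given signs $y_{x,j}=\pm1$, define

$$\bar Q_{x,I}=\operatorname*{avg}_{j\in I}y_{x,j}\tilde Q_j,\qquad K_{x,I,\pm}=\sqrt{\frac{\mathbb 1\pm\bar Q_{x,I}}2},\qquad\mathcal K_IA=(A_xK_{x,I,\pm})_{x,\pm}.$$

Then $\mathcal K_IA$ is a family with the same value of $m$.

**Lemma 2.** *Suppose $A$ is a family. Then it can be split and given signs so that, for all intervals $I$ simultaneously,*

$$e_I(\mathcal K_IA)\ge e_I(A)+2^{-15}c_I(A)^8 .$$

*Proof.* Fix a nonzero member $A_x=\sqrt{\nu_x}\,|\alpha\rangle\langle\beta|$, with unit vectors $\alpha,\beta$. Put

$$F=\mathcal W(|\alpha\rangle\langle\beta|),\qquad\alpha_i=(\tilde Q_i-q_{x,i})\alpha,\qquad\beta_j=\tilde Q_j\beta .$$

Then $\|F\|_2\le1$, $\|\alpha_i\|\le2$, and $\|\beta_j\|=1$. Define the real matrix

$$\Gamma_{ij}=\frac{M^x_{ij}}{\nu_x|I|}=\frac{\langle\beta_j|F^\dagger|\alpha_i\rangle}{|I|}\qquad(i,j\in I).$$

We first show that a large trace forces a large Hilbert–Schmidt norm. Split $F=F_1+F_2$ into its singular values above $\tau$ and those at most $\tau$. Write $\Gamma=\Gamma_1+\Gamma_2$ accordingly. Then $\operatorname{rank}\Gamma_1\le\tau^{-2}$, and Hölder's inequality gives $\|\Gamma_2\|_1\le2\tau$. If $\Pi$ projects onto the range of $\Gamma_1$, then

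$$|\operatorname{tr}\Gamma|\le|\operatorname{tr}(\Pi\Gamma)|+|\operatorname{tr}[(\mathbb 1-\Pi)\Gamma_2]|\le\frac{\|\Gamma\|_2}{\tau}+2\tau .$$

Optimizing over $\tau>0$ gives

$$\|\Gamma\|_2\ge(\operatorname{tr}\Gamma)^2/8.\tag{C4}$$

Next we choose the signs. Let $\xi$ be a standard Gaussian vector in the Hilbert space, viewed as a real space. Put $y_j=\operatorname{sign}\operatorname{Re}\langle\xi|\beta_j\rangle$. This distribution does not depend on $I$, and

$$\mathbb E\,y_jy_{j'}=\frac2\pi\arcsin\operatorname{Re}\langle\beta_j|\beta_{j'}\rangle .$$

The Taylor coefficients of $\arcsin$ are nonnegative. By the Schur product theorem, this matrix dominates $2/\pi$ times the real Gram matrix. Pairing with $F^\dagger\alpha_i$, whose norm is at most 2, we obtain

$$\mathbb E\Big(\sum_j\Gamma_{ij}y_j\Big)^2\ge\frac2\pi\Big\|\sum_j\Gamma_{ij}\beta_j\Big\|^2\ge\frac18\Big(|I|\sum_j\Gamma_{ij}^2\Big)^2 .$$

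Averaging over $i$ and using Eq. (C4) gives

$$\operatorname*{avg}_{i\in I}\mathbb E\Big(\sum_j\Gamma_{ij}y_j\Big)^2\ge\frac{\|\Gamma\|_2^4}8\ge2^{-15}(\operatorname{tr}\Gamma)^8.\tag{C5}$$

For fixed signs, let $m_\pm$ and $q_{\pm,i}$ be the masses and means of the two members $A_xK_{x,I,\pm}$. Then $m_++m_-=m_x$, and

$$m_\pm(q_{\pm,i}-q_{x,i})=\langle B_x,(\tilde Q_i-q_{x,i})B_xK_{x,I,\pm}^2\rangle=\pm\frac{\nu_x}2\sum_j\Gamma_{ij}y_j .$$

Cauchy–Schwarz and $m_x\le\nu_x$ now imply

$$\sum_\pm m_\pm q_{\pm,i}^2-m_xq_{x,i}^2=\sum_\pm m_\pm(q_{\pm,i}-q_{x,i})^2\ge\nu_x\Big(\sum_j\Gamma_{ij}y_j\Big)^2 .$$

Split $A_x$ according to the distribution of $(y_1,\dots,y_\ell)$. By Eq. (C5), the energy increases by at least $2^{-15}\sum_x\nu_x(\operatorname{tr}\Gamma^x)^8$. Since $\sum_x\nu_x=1$ and $\sum_x\nu_x\operatorname{tr}\Gamma^x=-c_I(A)$, Jensen's inequality completes the proof. ∎

The third lemma finds a scale on which $\mathcal K_I$ hardly changes the gain. Let $\ell$ be a power of an integer $D\ge2$. The intervals of *depth* $s$ are the $D^s$ consecutive intervals of length $\ell/D^s$.

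A *configuration* of depth $s$ assigns a family to each such interval, with the same value of $m$ throughout. Write $g,e,c$ for the averages of $g_I,e_I,c_I$ over these intervals. Passing to a greater depth, with each interval inheriting its ancestor's family, leaves $g,e,c$ unchanged.

**Lemma 3.** *Suppose a configuration has depth $s$, with $s+D^6\le\log_D\ell$. Then there is a configuration of depth at most $s+D^6$, with the same $m$, such that*

$$g'\ge g-\frac6D,\qquad e'\ge e+2^{-15}c^8 .$$

*Proof.* Split and sign each family as in Lemma 2. Deeper intervals inherit these families and signs. For $s\le u\le s+D^6$, define

$$\Phi_u=\operatorname*{avg}_{I\text{ of depth }u}\ \sum_{x,\pm}\langle A_x,A_xK_{x,I,\pm}\rangle\in[1,\sqrt2].$$

By telescoping, some $u<s+D^6$ satisfies $\Phi_u-\Phi_{u+1}\le1/(2D^6)$.

Fix an interval $I$ of depth $u$, an index $x$, and a sign. Write $K=K_{x,I,\pm}$. Let $K'$ range over the corresponding operators for the $D$ children $I'$ of $I$, so that $\operatorname{avg}K'^2=K^2$. The square root is operator concave [26]. Hence $E=K-\operatorname{avg}K'$ satisfies $0\le E\le\mathbb 1$, and

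$$\operatorname{avg}(K'-K)^2=KE+EK .$$

Using $E^2\le E$, we get

$$\operatorname{avg}\|A_x(K'-K)\|_2^2\le2\|A_xK\|_2\|A_xE\|_2\le2\|A_xK\|_2\,\langle A_x,A_xE\rangle^{1/2}.$$

Sum over $x$ and the sign, average over $I$, and apply Cauchy–Schwarz:

$$\operatorname*{avg}_I\operatorname*{avg}_{I'}\|\mathcal K_{I'}A-\mathcal K_IA\|^2\le2\sqrt{\Phi_u-\Phi_{u+1}}\le\frac{\sqrt2}{D^3}.$$

Let $I_1$ and $I_2$ be the first and last children of $I$, and put $\epsilon_i=\|\mathcal K_{I_i}A-\mathcal K_IA\|$. The last bound gives $\operatorname{avg}_I(\epsilon_1^2+\epsilon_2^2)\le\sqrt2/D^2$. Therefore

$$\operatorname*{avg}_I(\epsilon_1+\epsilon_2)\le2/D.\tag{C6}$$

Write $I=\{a+1,\dots,b\}$, and conjugate the families $A$, $\mathcal K_{I_1}A$, and $\mathcal K_IA$ by $W_a$. By Eq. (C3), all three have the same probabilities on cosets of $\mathcal V_I$. The first two also agree on cosets of $\mathcal V_{I_1}$. Apply Eq. (C1) to the first two and Eq. (C2) to the last two:

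$$\left|H_\omega(W_a(\mathcal K_IA)W_a^\dagger)-H_\omega(W_aAW_a^\dagger)\right|\le\frac{|I|}D+\epsilon_1|I|+1 .$$

The same argument applies at time $b$, with $I_2$ and $\epsilon_2$.

Assign $\mathcal K_IA$ to each interval $I$ of depth $u$. Equation (C6) and $|I|\ge D$ give $g'\ge g-6/D$. Lemma 2 and Jensen's inequality give the bound on $e'$. ∎

**Lemma 4.** *Suppose $t\ge2$ is an integer, $\ell=t^{9t^{62}}$, and $A$ is a family. Then*

$$H_\omega(W_\ell AW_\ell^\dagger)-H_\omega(A)\le\ell\left(\frac m2+\frac8t\right).$$

*Proof.* Take $D=t^9$, so that $\log_D\ell=t^8D^6$. Start from the configuration $A$ of depth 0, and apply Lemma 3 a total of $t^8$ times.

The energy stays in $[0,1]$. Hence one of the configurations encountered has $2^{-15}c^8\le t^{-8}$, and so $|c|\le4/t$. By Lemma 1, its gain is at most $m/2+2/t$. The initial gain exceeds this by at most $6t^8/D=6/t$. ∎

### 3. Main proof

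*Proof of Theorem 3.* Commuting Clifford gates past the rotations gives $U^\dagger=U_k\cdots U_1C$, with $C$ Clifford and each $U_j$ a Pauli rotation. For $L_U$, start from the family $(C|b\rangle\langle b|C^\dagger/\sqrt d)_b$. For $L_\phi$, decompose $U$ in the same way and start from the single operator $C|0^n\rangle\langle0^n|C^\dagger$.

Let $p_j$ be the Pauli distribution after $j$ rotations. Let $L_j=-\log[d\,p_j(P)]$ with $P\sim p_j$. Then $L_0=0$ and $L_k=L$.

First take $\omega=1$. Each $B_x=A_x$ has rank at most one, so all $M^x_{ij}$ vanish. Lemma 1 gives $\mathbb EL\le k/2$.

For the tail, fix $t\ge2$ and let $\ell=t^{9t^{62}}$. Append identity rotations so that the total $k'\le k+\ell$ is divisible by $\ell$. Define

$$\chi(x)=\frac{x+\sqrt{x^2+t^2\ell^2}}2 .$$

Then $\chi(x)\ge x_+$ and $\chi(0)=t\ell/2$. Also $0\le\chi'\le1$ and $0\le\chi''\le1/(2t\ell)$.

Consider the window from time $a$ to time $a+\ell$. Each coset $\mathcal C$ of the span of its axes has the same probability $p(\mathcal C)$ at both times. For $P\in\mathcal C$, put

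$$v=-\log[d\,p(\mathcal C)]-\frac a2,\qquad\omega(P)=\chi'(v).$$

Set $\omega=0$ on cosets of probability zero. This weight is constant on cosets, so Lemma 4 applies to it.

Let $\sigma=-\log p_a(P\,|\,\mathcal C)$ and $\sigma'=-\log p_{a+\ell}(P\,|\,\mathcal C)$, each under its own distribution. Then

$$L_a-\frac a2=v+\sigma,\qquad L_{a+\ell}-\frac{a+\ell}2=v+\sigma'-\frac\ell2 .$$

A coset has at most $2^\ell$ elements, so $\Pr[\sigma'>\ell+x]\le2^{-x}$. Since $\sigma'\ge0$, it follows that

$$\mathbb E(\sigma'-\ell/2)^2\le(\ell/2+3)^2\le\ell^2 .$$

Expand $\chi$ around $v$. Use convexity at time $a$ and the bound on $\chi''$ at time $a+\ell$:

$$\mathbb E\chi\Big(L_{a+\ell}-\frac{a+\ell}2\Big)-\mathbb E\chi\Big(L_a-\frac a2\Big)\le\mathbb E[\omega\sigma']-\mathbb E[\omega\sigma]-\frac\ell2\mathbb E\omega+\frac\ell{4t}.$$

Here $\mathbb E[\omega\sigma']-\mathbb E[\omega\sigma]$ is the change of $H_\omega$ across the window, and $\mathbb E\omega=m$. By Lemma 4, the right-hand side is at most $33\ell/(4t)$. Summing over windows gives

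$$\mathbb E\left(L-\frac k2\right)_+\le\frac\ell2+\frac{t\ell}2+\frac{33k'}{4t}\le\frac{9k}t+(t+4)\ell .$$

Minimizing over $t$ completes the proof. ∎

## Appendix D: Proof of Theorem 4

Suppose the vectorization of an operator is proportional to a stabilizer state on $2n$ qubits. The Pauli operators vectorize to the Bell basis. Hence the Pauli coefficients of this operator have constant modulus on an affine subspace and vanish elsewhere [27].

Such operators are closed under left and right multiplication by Clifford unitaries. They are also closed under the Pauli projections $A\mapsto(A\pm QAQ)/2$. Call one an *atom* if $\|A\|_2=1$ and its support is a coset of an isotropic subspace. An atom has at most $d$ nonzero coefficients, so

$$\sum_P|\operatorname{tr}(PA)|\le d.\tag{D1}$$

Clifford conjugation maps atoms to atoms.

**Lemma 5.** *Suppose $A$ is an atom, $Q$ is a Pauli operator with either sign, and $T_Q=e^{-i\pi Q/8}$. Then $T_QAT_Q^\dagger$ is a combination of atoms with nonnegative coefficients of sum at most $\zeta$.*

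*Proof.* Let the support of $A$ be a coset of $\mathcal V$. Write $A=A_0+A_1$, where $A_0$ commutes and $A_1$ anticommutes with $Q$. The unitary $S=T_Q^2$ is Clifford, and $T_QAT_Q^\dagger=A_0+SA_1$.

If $Q$ commutes with all of $\mathcal V$, the result is $A$ or $SA$. It is an atom, because $\mathcal V+\langle Q\rangle$ is isotropic.

Otherwise, exactly half of the support anticommutes with $Q$, so $\|A_1\|_2=1/\sqrt2$. The support of $SA_1$ lies in a coset of the isotropic space $(\mathcal V\cap Q^\perp)+\langle Q\rangle$. Thus $\sqrt2SA_1$ is an atom. The identities $\mathbb 1+S^2=\sqrt2S$ and $SAS^\dagger=A_0+S^2A_1$ give

$$T_QAT_Q^\dagger=\frac12A+\frac12SAS^\dagger+\frac{\sqrt2-1}2\left(\sqrt2SA_1\right).$$

The coefficients sum to $\zeta$. ∎

*Proof of Theorem 4.* By Lemma 5 and Eq. (D1), every atom satisfies $\sum_P|\operatorname{tr}(PUAU^\dagger)|\le d\zeta^k$. The same holds with $U^\dagger$ in place of $U$. Taking $A=|0^n\rangle\langle0^n|$ proves the first bound.

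For the second, let $\sum_zs_z|z\rangle$ be a uniformly random stabilizer state, and put $A=d^{-1/2}\sum_zs_zZ^z$. Its vectorization is obtained from that state by Hadamard and CNOT gates, and its support consists of commuting operators. So $A$ is an atom.

Write $U^\dagger Z^zU=\sum_Pc_z(P)P$. Parseval's identity gives $\lambda_U(P)=\sum_zc_z(P)^2$. Put

$$a_P=\operatorname{tr}(PU^\dagger AU)=\sqrt d\sum_zs_zc_z(P).$$

Stabilizer states form a 2-design, so $\mathbb E|a_P|^2=\lambda_U(P)$ and $\mathbb E|a_P|^4\le2\lambda_U(P)^2$. Hölder's inequality gives $\mathbb E|a_P|\ge\sqrt{\lambda_U(P)/2}$. Summing over $P$ proves the claim. ∎

## Appendix E: Proof of Corollary 2

*Proof.* With additional Clifford gates, the circuit prepares

$$|\phi\rangle=\frac{|0\rangle|+\rangle^{\otimes2m}+|1\rangle|\psi\rangle}{\sqrt2},\qquad|\psi\rangle=(\mathrm{CZ}|{+}{+}\rangle)^{\otimes m}.$$

Ancillas in the state $|0\rangle$ do not change the distribution of $L_\phi$.

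The Pauli operators that anticommute with $Z_1$ have total probability $(1-\langle\phi|Z_1|\phi\rangle^2)/2=1/2$. Their expectation values are the real or imaginary parts of $\langle+|^{\otimes2m}P|\psi\rangle$, which has modulus $2^{-m}$ for every $P\in\mathcal P_{2m}$. Hence $L_\phi\ge2m$ with probability at least $1/2$.

If $k<4m$, Theorem 3 gives, for every fixed $t\ge2$,

$$m-\frac k4\le\frac{36m}t+(t+4)\,t^{9t^{62}}.$$

Divide by $m$, let $m\to\infty$, and then let $t\to\infty$. ∎
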